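\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Coupling in Opposite Orders: Paired Reversal and the Zero-Error Capacity of the Binary Adder Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two binary codes $A,B$ of length $n$ are uniquely decodable if the integer sums $x+y$, with $x\in A$ and $y\in B$, are all distinct. Such pairs are the zero-error codes for the two-user binary adder channel. The bound $|A||B|\le 2^{1.5n}$ goes back to 1969 and equals the Shannon limit of the channel. Whether its exponent can be lowered is a long-standing question. In this paper, we answer it by proving that $|A||B|<2^{1.4605n}$ for every $n$. The proof adapts paired reversal, a device for removing order-dependent terms in shuffled stochastic gradient descent. We generate one codeword from left to right and the other from right to left. This lets us correlate them at each coordinate without affecting their correlation at any other coordinate. The resulting inequality for the distance distribution of two codes has the optimal exponent. It also determines, up to a polynomial factor, the largest product of two codes whose cross distances lie in an interval of given length.
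\end{abstract}

\section{Introduction}

The binary adder channel is a basic model of multiple-access communication. Two senders each transmit a bit, and the receiver observes the sum in $\{0,1,2\}$. If a vanishing probability of error is allowed, the largest total rate is $3/2$ bits per channel use \cite{ahlswede,liao}. If no error is allowed, the codebooks must form a \emph{uniquely decodable pair}, meaning that the sum of two codewords determines both. Lindstr\"om \cite{lindstrom} studied these pairs in 1969 and placed their optimal total rate $C_0$ between $\frac12\log_2 6$ and $\frac32$. Later constructions reach about $1.318$ \cite{mattas}.

The upper bound has been harder to move. It has been improved when one sender has rate close to $1$ \cite{urbanke,ordentlich,austrin}. To the best of our knowledge, however, no bound below $3/2$ was known for the total rate itself. It has therefore remained open whether zero-error communication can attain the Shannon sum capacity.

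In this work, we show that it cannot. A code pair of rate near $3/2$ must have its cross distances tightly concentrated at $n/2$. To rule this out, one would like to generate two random codewords coordinate by coordinate and correlate them slightly at each step. The obstacle is an order effect. A choice made at one coordinate influences all later coordinates of both words, and these influences can undo the intended correlation.

We remove this effect with an idea of Nguyen, Phan and Kalagnanam \cite{source}. They observe that the leading order-dependent term of a gradient epoch is a sum over the triangle $s<t$, and that the reversed epoch produces the complementary triangle. In our setting each codeword has a triangular pattern of influences, and the unwanted terms lie where the two patterns overlap. After one order is reversed, they overlap only on the diagonal.

\paragraph{Contributions.}
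The paper establishes the following:
\begin{itemize}
\item We construct a \emph{paired-reversal coupling} of any two distributions on the cube. Both its correlation and its information cost are exact sums of one-coordinate terms.
\item We derive an exponentially sharp lower bound on the spread of the distances between two codes with $|A||B|>2^n$.
\item We prove $C_0\le 1.4605$, so the zero-error sum capacity is strictly smaller than the Shannon sum capacity. We do not determine the exact value of $C_0$.
\end{itemize}

\subsection{Related Work}

\paragraph{Uniquely decodable pairs.}
Van Tilborg \cite{tilborg} bounded the number of codeword pairs at each distance, and Lemma~\ref{lem:count} is a generating-function form of his argument. When the first rate tends to $1$, the bound $1/2$ on the second rate was lowered to about $0.492$ by Urbanke and Li \cite{urbanke}, to about $0.480$ by Ordentlich and Shayevitz \cite{ordentlich}, and to $0.4228$ by Austrin, Kaski, Koivisto and Nederlof \cite{austrin}. The last paper is the closest to ours. It also plays van Tilborg's count against a lower bound on the number of close pairs, which it obtains from isoperimetry. Its conclusion is stronger than ours at that corner, whereas ours holds for all rate pairs.

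\paragraph{Distances between two codes.}
Ahlswede, El Gamal and Pang \cite{aep} proved that $|A||B|\le 2^n$ if all cross distances are equal. Restricted cross intersections were studied by Frankl and R\"odl \cite{fr}, Sgall \cite{sgall}, and Keevash and Sudakov \cite{ks}. Anticoncentration of the distance between two very large codes underlies the Gap-Hamming lower bound \cite{cr}. Our application needs deviations of linear size, and it needs them when $|A||B|$ is far below $4^n$.

\paragraph{Sequential couplings and time reversal.}
Coupling one coordinate at a time is a standard technique \cite{marton}. Sawin \cite{sawin} used it to strengthen an entropy argument for union-closed families. Conditioning on the past of one sequence and the future of another is familiar from the Csisz\'ar--K\"orner sum identity \cite{ck}. In the Gaussian setting, Courtade, Fathi and Mikulincer \cite{cfm} couple martingales running in opposite time directions to prove the symmetrized Talagrand inequality. Our coupling is a discrete relative of theirs, in which the correlation at each step may depend on both histories.

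\section{Problem Setup and Background}

An affine change of alphabet preserves unique decodability, so we work with nonempty sets $A,B\subseteq\{-1,1\}^n$. The pair is uniquely decodable if $(x,y)\mapsto x+y$ is injective on $A\times B$. Its rate is
\[
R(A,B):=\tfrac1n\log_2\big(|A||B|\big),
\]
and $C_0$ is the supremum of this rate over all uniquely decodable pairs of all lengths. The Hamming distance satisfies $\langle x,y\rangle=n-2d(x,y)$.

The entropy $H$ and the binary entropy function $h$ are measured in bits. The relative entropy $D(\cdot\|\cdot)$ uses natural logarithms. We write $x_{<i}=(x_1,\dots,x_{i-1})$ and $y_{>i}=(y_{i+1},\dots,y_n)$.

\subsection{Counting Sums: The Classical Bound}

Define the generating function
\[
M(\gamma):=\frac{1}{|A||B|}\sum_{x\in A}\sum_{y\in B}e^{\gamma\langle x,y\rangle}.
\]
For a uniquely decodable pair, a weighted count of the possible sums (Lemma~\ref{lem:count}) gives
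\begin{equation}\label{eq:count}
|A||B|\,\sqrt{M(\gamma)M(-\gamma)}\le\big(e^{\gamma}+2e^{-\gamma}\big)^n .
\end{equation}
The square root is at least $1$ by Cauchy--Schwarz, so the choice $e^{2\gamma}=2$ recovers $R(A,B)\le 3/2$. We will show that the square root is exponentially large at every fixed rate above $1$.

\subsection{Paired Reversal: Removal of Order Effects}

Consider $A=\{(1,1),(-1,-1)\}$ and $B=\{(1,-1),(-1,1)\}$. If both words are generated from left to right, their first bits are uniform and can be given any covariance $c\in[-1,1]$. The second bits then have covariance $-c$, and nothing is gained. Thus, with a common order, local covariances need not add up.

Now generate $X$ from left to right and $Y$ from right to left. The step at coordinate $s$ influences $X_t$ only for $t\ge s$, and $Y_t$ only for $t\le s$. The only coordinate that it influences in both words is $s$ itself. Letting this step depend on both $X_{<s}$ and $Y_{>s}$ may look circular, but we show next that it defines a valid joint distribution.

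\section{Consequences of Paired Reversal}\label{sec:main}

This section has four parts: (i) the coupling, (ii) the inequality for distances that it yields, (iii) the bound for the adder channel, and (iv) the sharpness of the distance inequality. Appendix~\ref{app} contains every proof.

\subsection{Exact Decomposition by Paired Reversal}

Let $\mu,\nu$ be probability distributions on $\{-1,1\}^n$. Factor them in opposite orders:
\[
\mu(x)=\prod_{i=1}^n p_i(x_i\mid x_{<i}),\qquad
\nu(y)=\prod_{i=1}^n q_i(y_i\mid y_{>i}).
\]
On histories of probability zero, choose the conditional distributions arbitrarily. For every $i$ and every $(x_{<i},y_{>i})$, let $w_i(\cdot,\cdot\mid x_{<i},y_{>i})$ be any coupling of $p_i(\cdot\mid x_{<i})$ and $q_i(\cdot\mid y_{>i})$. Define
\begin{equation}\label{eq:W}
W(x,y):=\prod_{i=1}^n w_i(x_i,y_i\mid x_{<i},y_{>i}).
\end{equation}
For a distribution $w$ on $\{-1,1\}^2$, let $c(w)$ be the covariance of its two coordinates.

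\begin{lemma}\label{lem:coupling}
The function $W$ is a coupling of $\mu$ and $\nu$. Moreover,
\begin{align}
\E_W\langle X,Y\rangle&=\langle \E_\mu X,\E_\nu Y\rangle+\sum_{i=1}^n\E\,c(w_i),\label{eq:corr}\\
D(W\|\mu\otimes\nu)&=\sum_{i=1}^n\E\,D(w_i\|p_i\otimes q_i),\label{eq:cost}
\end{align}
where in the $i$-th summands the history $(X_{<i},Y_{>i})$ is drawn from the product measure $\mu\otimes\nu$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:coupling}. \qed

\medskip
The distribution of the histories in \eqref{eq:corr}--\eqref{eq:cost} does not depend on the local couplings. Each $w_i$ can therefore be optimized separately.

\subsection{Spread of Distances: A Lower Bound from Entropy}

For distributions $p,q$ on $\{-1,1\}$ and $\gamma\in\mathbb{R}$, define the local gain
\[
G(\gamma;p,q):=\max_{w}\big\{\gamma\,c(w)-D(w\|p\otimes q)\big\},
\]
where $w$ ranges over the couplings of $p$ and $q$. For $\gamma>0$ and $v\in[0,1]$, define
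\begin{equation}\label{eq:Phi}
\Phi_\gamma(v):=\int_0^\gamma\frac{1-\sqrt{1-v\tanh^2 2s}}{\tanh 2s}\,ds .
\end{equation}
The integrand is increasing and convex in $v$, and hence so is $\Phi_\gamma$.

\begin{lemma}\label{lem:local}
Let $p,q$ have means $a,b$, and put $v=(1-a^2)(1-b^2)$. For every $\gamma>0$,
\[
\tfrac12\big(G(\gamma;p,q)+G(-\gamma;p,q)\big)\ge\Phi_\gamma(v),
\]
with equality if $ab=0$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:local}. \qed

\medskip
The gain is thus controlled by a product of variances. To relate this product to entropy, let
\[
\eta(v):=h\Big(\frac{1-\sqrt{1-v}}{2}\Big),
\]
which is the entropy of a $\{-1,1\}$-valued variable with variance $v$.

\begin{lemma}\label{lem:entropy}
The function $\eta$ is strictly increasing and concave on $[0,1]$. For all $u,v\in[0,1]$,
\[
\eta(u)+\eta(v)\le 1+\eta(uv).
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:entropy}. \qed

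\begin{theorem}\label{thm:spread}
Let $A,B\subseteq\{-1,1\}^n$ satisfy $R(A,B)\ge 1+h(\delta)$, where $0\le\delta\le\frac12$. Let $\mu,\nu$ be uniform on $A,B$. For every $\gamma>0$ there are couplings $W_+,W_-$ of $\mu$ and $\nu$ with
\begin{equation}\label{eq:two}
\frac12\sum_{\sigma=\pm}\Big(\sigma\gamma\,\E_{W_\sigma}\langle X,Y\rangle-D(W_\sigma\|\mu\otimes\nu)\Big)
\ge n\,\Phi_\gamma\big(4\delta(1-\delta)\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:spread}
\sqrt{M(\gamma)M(-\gamma)}\ge\exp\Big(n\,\Phi_\gamma\big(4\delta(1-\delta)\big)\Big).
\end{equation}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:spread}. \qed

\medskip
Theorem~\ref{thm:spread} holds for arbitrary codes. Unique decodability enters only in the next step.

\subsection{The Adder Channel: A Bound Below $3/2$}

\begin{lemma}[cf.\ \cite{tilborg}]\label{lem:count}
If $(A,B)$ is uniquely decodable and $\gamma>0$, then both $|A||B|M(\gamma)$ and $|A||B|M(-\gamma)$ are at most $(e^\gamma+2e^{-\gamma})^n$. In particular, \eqref{eq:count} holds.
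\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:count}. \qed

\begin{theorem}\label{thm:main}
Let $(A,B)$ be a uniquely decodable pair of any length $n\ge1$. For all $\gamma>0$ and $0\le\delta\le\frac12$,
\begin{equation}\label{eq:main}
R(A,B)\le\max\bigg\{1+h(\delta),\
\frac{\ln(e^\gamma+2e^{-\gamma})-\Phi_\gamma\big(4\delta(1-\delta)\big)}{\ln 2}\bigg\}.
\end{equation}
In particular,
\[
|A||B|<2^{1.4605\,n},\qquad\text{and so}\qquad C_0\le 1.4605 .
\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:main}. \qed

\medskip
The Shannon capacity region is given by $R_1\le1$, $R_2\le1$ and $R_1+R_2\le 3/2$. Theorem~\ref{thm:main} separates the zero-error region from the entire face $R_1+R_2=3/2$, including the symmetric point $(3/4,3/4)$.

\subsection{Restricted Distances and Sharpness}

Let $L_j$ be the set of words with exactly $j$ coordinates equal to $1$. The next result shows that the exponent in \eqref{eq:spread} cannot be increased for any $\gamma$.

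\begin{proposition}\label{prop:sharp}
Let $n$ be even, let $\delta n\le n/2$ be a nonnegative integer, and take $A=L_{n/2}$ and $B=L_{\delta n}$. Then $|A||B|\ge 2^{n(1+h(\delta))}/(n+1)^2$, and for every $\gamma>0$,
\[
\sqrt{M(\gamma)M(-\gamma)}\le (n+1)^3\exp\Big(n\,\Phi_\gamma\big(4\delta(1-\delta)\big)\Big).
\]
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:sharp}. \qed

\medskip
Letting $\gamma\to\infty$ extends the constant-distance bound of \cite{aep} to intervals.

\begin{proposition}\label{prop:interval}
Let $0\le\ell\le n/2$ be an integer. If all distances $d(x,y)$ with $x\in A$ and $y\in B$ lie in an interval of length $2\ell$, then
\[
|A||B|\le 2^{n(1+h(\ell/n))}.
\]
Some such pair attains this bound up to a factor $(n+1)^2$.
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:interval}. \qed

\medskip
The two sides of the main argument can be summarized as follows.
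\begin{itemize}
\item \textbf{Paired reversal.} Two codes of total rate above $1$ have widely spread cross distances (Theorem~\ref{thm:spread}).
\item \textbf{Counting sums.} A uniquely decodable pair must pay for this spread with a smaller rate (Lemma~\ref{lem:count}).
\end{itemize}

\section{Numerical Evaluation}\label{sec:num}

We evaluate \eqref{eq:main} at $e^{2\gamma}=8/3$ and $\delta=0.097$. For these parameters,
\[
\cosh2\gamma=\frac{73}{48},\qquad \tanh2\gamma=\frac{55}{73},\qquad
(e^\gamma+2e^{-\gamma})^2=\frac{49}{6}.
\]
Table~\ref{tab} lists all numerical facts used in the proof. Each is a single evaluation of an elementary expression.

\begin{table}[h]
\centering
\caption{Constants used in the proof of Theorem~\ref{thm:main}.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Quantity} & \textbf{Approximate value} & \textbf{Bound used}\\
\midrule
$h(0.097)$ & $0.45941$ & $<0.46$\\
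$4(0.097)(0.903)$ & $0.350364$ & $>0.35$\\
$\frac12\ln(49/6)$ & $1.050030$ & $<1.05004$\\
$\ln(73/48)$ & $0.419258$ & $>0.41925$\\
$\frac12(55/73)^2$ & $0.283824$ & $<0.28383$\\
$1.4605\ln2$ & $1.012341$ & $>1.01233$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have shown that the binary adder channel loses a positive amount of total rate when errors are forbidden. Generating two codewords in opposite orders removes the cross terms of a sequential coupling and reduces the problem to a computation with two bits.

The exact value of $C_0$ remains open, between roughly $1.318$ and $1.4605$. By Proposition~\ref{prop:sharp}, the distance inequality cannot be strengthened for general codes. Further progress along these lines will have to use more about unique decodability than Lemma~\ref{lem:count} does.

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app}

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

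\begin{proof}
In the product \eqref{eq:W}, the variable $y_j$ appears only in the factors $w_1,\dots,w_j$. The variable $x_j$ appears only in $w_j,\dots,w_n$.

\paragraph{Step 1: The marginals.}
Summing over $y_1$ affects only $w_1$ and replaces it by $p_1(x_1)$, which contains no $y$-variable. Now $y_2$ appears only in $w_2$, and summing over it replaces $w_2$ by $p_2(x_2\mid x_1)$. By induction, for $1\le i\le n+1$,
\begin{equation}\label{eq:partial}
\sum_{y_{<i}}W(x,y)=\prod_{j<i}p_j(x_j\mid x_{<j})\prod_{j\ge i}w_j(x_j,y_j\mid x_{<j},y_{>j}).
\end{equation}
For $i=n+1$ this says that $\sum_yW(x,y)=\mu(x)$. Symmetrically, summing over $x_n,x_{n-1},\dots,x_1$ in this order gives $\sum_xW(x,y)=\nu(y)$. Since $W\ge0$, it is a coupling.

\paragraph{Step 2: Independence of the histories.}
Fix $i\le n$ and sum \eqref{eq:partial} over $x_n,x_{n-1},\dots,x_{i+1}$ in this order. These variables do not occur in the factors with index at most $i$. Each summation replaces the last remaining $w_j$ by $q_j$. Hence
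\begin{equation}\label{eq:history}
W(X_{\le i}=x_{\le i},\,Y_{\ge i}=y_{\ge i})
=\mu(X_{<i}=x_{<i})\;\nu(Y_{>i}=y_{>i})\;w_i(x_i,y_i\mid x_{<i},y_{>i}).
\end{equation}
Thus $X_{<i}$ and $Y_{>i}$ are independent under $W$. Conditionally on them, $(X_i,Y_i)$ has law $w_i$.

\paragraph{Step 3: The correlation.}
Let $a_i=a_i(X_{<i})$ and $b_i=b_i(Y_{>i})$ be the means of $p_i$ and $q_i$. By Step 2,
\[
\E_W[X_iY_i]=\E\big[a_ib_i+c(w_i)\big]=\E_\mu X_i\cdot\E_\nu Y_i+\E\,c(w_i).
\]
Summing over $i$ gives \eqref{eq:corr}.

\paragraph{Step 4: The information cost.}
On the support of $W$, all factors $w_i,p_i,q_i$ are positive, and
\[
\ln\frac{W(x,y)}{\mu(x)\nu(y)}
=\sum_{i=1}^n\ln\frac{w_i(x_i,y_i\mid x_{<i},y_{>i})}{p_i(x_i\mid x_{<i})\,q_i(y_i\mid y_{>i})}.
\]
The $i$-th term depends only on $(x_{\le i},y_{\ge i})$. Taking its expectation by means of \eqref{eq:history} gives \eqref{eq:cost}.
\end{proof}

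\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
If $v=0$, one marginal is a point mass. The product is then the only coupling, and both sides are zero. Assume from now on that $v>0$.

\paragraph{Step 1: The gain as an integral.}
The couplings of $p$ and $q$ are
\[
w^c(x,y)=\frac{(1+ax)(1+by)+c\,xy}{4},\qquad x,y\in\{-1,1\},
\]
where $c$ ranges over the closed interval on which all four entries are nonnegative. This interval contains $0$ in its interior, and $w^c$ has covariance $c$. Put $J(c)=D(w^c\|p\otimes q)$. In the interior,
\[
J'(c)=\frac14\ln\frac{w^c(1,1)\,w^c(-1,-1)}{w^c(1,-1)\,w^c(-1,1)},
\qquad
J''(c)=\frac1{16}\sum_{x,y}\frac1{w^c(x,y)}>0 .
\]
The derivative $J'$ tends to $-\infty$ and $+\infty$ at the two endpoints. For each $s\in\mathbb{R}$ there is therefore a unique $c_s$ with $J'(c_s)=s$. It is smooth and increasing in $s$, and $c_0=0$.

We have $G(s;p,q)=sc_s-J(c_s)$. This function of $s$ vanishes at $0$ and has derivative $c_s$, so
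\begin{equation}\label{eq:int}
\frac{G(\gamma;p,q)+G(-\gamma;p,q)}2=\int_0^\gamma\frac{c_s-c_{-s}}2\,ds .
\end{equation}

\paragraph{Step 2: Solving for the covariance.}
After expanding the products, the equation $J'(c)=s$ becomes
\[
\frac{v+2(1+ab)c+c^2}{v-2(1-ab)c+c^2}=e^{4s}.
\]
With $T=\tanh2s$, this implies
\begin{equation}\label{eq:quad}
Tc^2-2(1-abT)c+Tv=0 .
\end{equation}
Fix $s>0$. Then $c_s$ is a positive root of \eqref{eq:quad}, and the two roots have product $v$. Cauchy--Schwarz for covariances gives $c_s\le\sqrt v$, so $c_s$ is the smaller root. Hence $1-abT\ge T\sqrt v$ and
\[
c_s=f(1-abT),\qquad\text{where}\quad
f(u):=\frac{u-\sqrt{u^2-T^2v}}{T}\quad\text{for }u\ge T\sqrt v .
\]
Replacing $(T,c)$ by $(-T,-c)$ in \eqref{eq:quad}, the same argument gives $1+abT\ge T\sqrt v$ and $-c_{-s}=f(1+abT)$.

\paragraph{Step 3: Averaging the two signs.}
The function $\sqrt{u^2-T^2v}$ is concave for $u\ge T\sqrt v$, so $f$ is convex there. Therefore
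\[
\frac{c_s-c_{-s}}2=\frac{f(1-abT)+f(1+abT)}2\ge f(1)=\frac{1-\sqrt{1-T^2v}}{T},
\]
with equality if $ab=0$. Substituting this into \eqref{eq:int} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

\begin{proof}
The Taylor series of the binary entropy at $1/2$ gives
\[
\eta(v)=1-\frac1{\ln2}\sum_{j\ge1}\frac{(1-v)^j}{2j(2j-1)},\qquad 0\le v\le1 .
\]
Thus $\eta$ is strictly increasing and concave. For $0<v\le1$, termwise differentiation gives
\[
(2\ln2)\,v\,\eta'(v)=v\sum_{j\ge0}\frac{(1-v)^j}{2j+1}
=1-\sum_{j\ge1}\Big(\frac1{2j-1}-\frac1{2j+1}\Big)(1-v)^j ,
\]
so $v\eta'(v)$ is increasing. For $u,v\in(0,1]$ it follows that
\[
\eta(v)-\eta(uv)=\int_u^1 (rv)\,\eta'(rv)\,\frac{dr}{r}
\le\int_u^1 r\,\eta'(r)\,\frac{dr}{r}=1-\eta(u).
\]
If $uv=0$, the inequality follows from $\eta(0)=0$ and $\eta\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}\label{app:spread}

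\begin{proof}
Factor $\mu$ and $\nu$ in opposite orders, and let $a_i,b_i$ be the means of $p_i,q_i$. Define
\[
V_i:=(1-a_i^2)(1-b_i^2),\qquad \bar v:=\frac1n\sum_{i=1}^n\E V_i ,
\]
where the histories are drawn from $\mu\otimes\nu$.

\paragraph{Step 1: A large rate forces large variances.}
Apply the chain rule for entropy forwards to $\mu$ and backwards to $\nu$. Lemma~\ref{lem:entropy} and Jensen's inequality give
\[
R(A,B)=\frac1n\sum_{i=1}^n\E\big[\eta(1-a_i^2)+\eta(1-b_i^2)\big]
\le1+\frac1n\sum_{i=1}^n\E\,\eta(V_i)\le1+\eta(\bar v).
\]
Since $h(\delta)=\eta(4\delta(1-\delta))$ and $\eta$ is strictly increasing, we obtain $\bar v\ge4\delta(1-\delta)$.

\paragraph{Step 2: The two couplings.}
Fix a sign $\sigma$. For every $i$ and every history, let $w_i$ attain $G(\sigma\gamma;p_i,q_i)$. Let $W_\sigma$ be the resulting product \eqref{eq:W}. By Lemma~\ref{lem:coupling},
\[
\sigma\gamma\,\E_{W_\sigma}\langle X,Y\rangle-D(W_\sigma\|\mu\otimes\nu)
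=\sigma\gamma\,\langle\E_\mu X,\E_\nu Y\rangle+\sum_{i=1}^n\E\,G(\sigma\gamma;p_i,q_i).
\]
Average over the two signs. The first term on the right cancels. The histories have the same distribution for both signs, so Lemma~\ref{lem:local} applies inside each expectation. Since $\Phi_\gamma$ is convex and increasing, the average is at least
\[
\sum_{i=1}^n\E\,\Phi_\gamma(V_i)\ge n\,\Phi_\gamma(\bar v)\ge n\,\Phi_\gamma\big(4\delta(1-\delta)\big).
\]
This proves \eqref{eq:two}.

\paragraph{Step 3: The generating function.}
Restrict the sum defining $M$ to the support of $W_\sigma$, which is contained in $A\times B$. Jensen's inequality gives
\[
\ln M(\sigma\gamma)
\ge\ln\E_{W_\sigma}\Big[e^{\sigma\gamma\langle X,Y\rangle}\frac{\mu(X)\nu(Y)}{W_\sigma(X,Y)}\Big]
\ge\sigma\gamma\,\E_{W_\sigma}\langle X,Y\rangle-D(W_\sigma\|\mu\otimes\nu).
\]
Averaging over $\sigma$ and using \eqref{eq:two} proves \eqref{eq:spread}.
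\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
Put $m(0)=e^\gamma$ and $m(2)=m(-2)=e^{-\gamma}$. Then $e^{-\gamma x_iy_i}=m(x_i+y_i)$. Since the sums $x+y$ are distinct,
\[
|A||B|\,M(-\gamma)=\sum_{x\in A}\sum_{y\in B}\prod_{i=1}^n m(x_i+y_i)
\le\sum_{z\in\{-2,0,2\}^n}\prod_{i=1}^n m(z_i)=(e^\gamma+2e^{-\gamma})^n .
\]
The pair $(A,-B)$ is also uniquely decodable, because $x-y=x'-y'$ implies $x+y'=x'+y$. Applying the same estimate to it bounds $|A||B|M(\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We first prove \eqref{eq:main} and then evaluate it.

\paragraph{Step 1: The general bound.}
If $R(A,B)\le1+h(\delta)$, there is nothing to prove. Otherwise, \eqref{eq:spread} and \eqref{eq:count} give
\[
|A||B|\exp\Big(n\,\Phi_\gamma\big(4\delta(1-\delta)\big)\Big)\le(e^\gamma+2e^{-\gamma})^n .
\]
Taking logarithms proves \eqref{eq:main}.

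\paragraph{Step 2: An elementary estimate for $\Phi_\gamma$.}
For $0\le u\le1$ we have $1-\sqrt{1-u}\ge u/2+u^2/8$. Hence
\begin{align*}
\Phi_\gamma(v)&\ge\int_0^\gamma\Big(\frac v2\tanh2s+\frac{v^2}8\tanh^3 2s\Big)\,ds\\
&=\frac v4\ln\cosh2\gamma+\frac{v^2}{16}\Big(\ln\cosh2\gamma-\frac12\tanh^2 2\gamma\Big).
\end{align*}

\paragraph{Step 3: The constant.}
Take $e^{2\gamma}=8/3$ and $\delta=0.097$, as in Section~\ref{sec:num}. By Table~\ref{tab}, the first entry of the maximum in \eqref{eq:main} is below $1.46$. Step 2 and the same table give
\[
\Phi_\gamma\big(4\delta(1-\delta)\big)\ge\Phi_\gamma(0.35)
>\frac{0.35}{4}\cdot0.41925+\frac{0.1225}{16}\cdot0.13542>0.03772 .
\]
The numerator of the second entry is therefore less than
\[
1.05004-0.03772=1.01232<1.4605\ln2 .
\]
Thus $R(A,B)<1.4605$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
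The size estimate follows from the standard inequality $\binom nj\ge2^{nh(j/n)}/(n+1)$.

Let $p$ be uniform on $\{-1,1\}$, and let $q(1)=\delta$. The empirical distribution $w$ of the coordinates of a pair $(x,y)\in A\times B$ is a coupling of $p$ and $q$. It is determined by $w(1,1)$, so it takes at most $n+1$ values.

At most $2^{nH(w)}$ pairs have empirical distribution $w$. Their proportion in $A\times B$ is therefore at most
\[
(n+1)^2\,2^{n(H(w)-1-h(\delta))}=(n+1)^2e^{-nD(w\|p\otimes q)} .
\]
Since $p$ has mean zero, these pairs satisfy $\langle x,y\rangle=n\,c(w)$. It follows that
\[
M(\pm\gamma)\le(n+1)^3e^{nG(\pm\gamma;p,q)} .
\]
Take the geometric mean and apply the equality case of Lemma~\ref{lem:local}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:interval}}\label{app:interval}

\begin{proof}
Suppose that the bound fails. Since $R(A,B)\le2$, we can write $R(A,B)=1+h(\delta)$ with $\ell/n<\delta\le\frac12$.

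The inner products $\langle x,y\rangle$ lie in an interval of length $4\ell$, and relative entropy is nonnegative. The left side of \eqref{eq:two} is thus at most $2\gamma\ell$. Dividing by $\gamma$ and letting $\gamma\to\infty$ in \eqref{eq:Phi} gives
\[
2\ell\ge n\Big(1-\sqrt{1-4\delta(1-\delta)}\Big)=2\delta n,
\]
which is a contradiction.

For the last assertion, take $A=L_{\lfloor n/2\rfloor}$ and $B=L_\ell$. Every cross distance is within $\ell$ of $\lfloor n/2\rfloor$. Moreover, $|A|\ge2^n/(n+1)$ and $|B|\ge2^{nh(\ell/n)}/(n+1)$.
\end{proof}

\end{document}
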